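# Geometric MCMC Beyond the Feldman–Hájek Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The samplers ∞-mMALA and ∞-mHMC of Beskos, Girolami, Lan, Farrell and Stuart were shown to be well-defined on a Hilbert space under the Feldman–Hájek condition: the position-dependent preconditioner is a Hilbert–Schmidt perturbation of the prior covariance. We study how far this condition can be relaxed. We construct preconditioners whose perturbation is almost surely not even compact, yet for which both algorithms remain well-defined. The noise laws at the current and proposed states of ∞-mMALA are then mutually singular. Under a moment bound on the log-likelihood and its gradient, the lazy chain still mixes from warm starts in a mesh-independent time.

We also prove three converse results, all for drifts in the Cameron–Martin space. Non-trivial acceptance forces the Hilbert–Schmidt condition to hold in an averaged sense. In dimension $N$, under uniform bounds on the posterior density and the drift, a preconditioner below the prior covariance that halves the variance in $r$ directions needs an ∞-mMALA step-size of order at most $N/r^2$, and this order is attained. Finally, for block-diagonal preconditioners with bounded information per block, and step-sizes $h<4$, we give a necessary and sufficient condition for ∞-mMALA to be well-defined.

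## 1. Introduction

Consider a Bayesian inverse problem whose unknown $u$ lies in a separable Hilbert space $\mathbb X$ and has Gaussian prior $\mu_0=\mathcal N(0,\mathcal C)$. If $\Phi$ is the negative log-likelihood, the posterior $\mu$ is given by
$$\frac{d\mu}{d\mu_0}(u)=\frac1Z\exp(-\Phi(u)).$$
Samplers that make sense on $\mathbb X$ itself, such as the preconditioned Crank–Nicolson (pCN) method [2], need not shorten their steps as the mesh is refined. Beskos et al. [1], following [3], brought the simplified manifold methods of [4] into this class. Their algorithms ∞-mMALA and ∞-mHMC draw the proposal noise from $\mathcal N(0,K(u))$, where $K(u)$ depends on the current position.

The well-posedness theorems of [1] require $\mathcal N(0,K(u))$ to be equivalent to $\mu_0$. By the Feldman–Hájek theorem, $\mathcal C^{-1/2}K(u)\mathcal C^{-1/2}-I$ must then be Hilbert–Schmidt. The same restriction is present in [3], in the state-dependent proposals of Rudolf and Sprungk [5], and in the low-rank methods of Lan [6]. The general Hilbert-space algorithm of Glatt-Holtz, Krometis and Mondaini [7] also asks for a velocity law absolutely continuous with respect to $\mu_0$. Operator-weighted proposals [8, 9] can have noise singular to the prior, but their noise covariance does not depend on the position. Thus all these methods keep the noise within one Gaussian equivalence class. One might expect this to be unavoidable, since the acceptance ratio compares the noise at $u$ with the noise at the proposed point.

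We show that it can be avoided, and we establish limits on how far one can go.

First, we introduce *angular metrics*, built from quantities conserved by the rotation that underlies both algorithms. For these metrics it is enough that the prior average of the information operator be Hilbert–Schmidt (Theorem 3.3). This yields examples in which every accepted ∞-mMALA move changes the equivalence class of the noise (Theorem 3.5). Under moment bounds on $\Phi$ and its gradient, their warm-start mixing time is independent of the mesh (Theorem 3.6).

Second, we prove that an averaged Hilbert–Schmidt condition is necessary for every metric and every valid accept/reject rule, provided the drift lies in the Cameron–Martin space, as it does in [1] (Theorem 4.1).

Third, we quantify this obstruction on $N$ coordinates, for metrics below the prior covariance and with uniform bounds on the posterior density and the drift. At a fixed step-size, ∞-mMALA can halve the variance in order $\sqrt N$ directions and no more (Theorem 4.2). A mesh-uniform Hilbert–Schmidt bound permits only a bounded number.

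Lastly, we classify the admissible metrics among block-diagonal ones with bounded information per block and Cameron–Martin drift, for $h<4$ (Theorem 4.3). Up to Hilbert–Schmidt errors, they all come from algebraic curvature tensors. No smoothness is assumed.

Several ingredients are classical. Non-Gaussian laws with Gaussian conditionals are discussed in [10]. Our conserved quantities are Killing tensors of flat space, whose algebraic structure is well known [11]. Theorem 4.1 uses the Nikishin–Maurey factorization argument [12, 13], and the use of hypercontractivity in Theorem 4.3 is in the spirit of [14]. We know of no earlier sampler for a Gaussian-dominated target whose Gaussian proposal noise changes equivalence class along the chain.

Section 2 recalls the algorithms, Section 3 gives the construction, and Section 4 gives the converse results. Section 5 discusses what remains open. Two longer proofs are in the appendix.

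## 2. Geometric MCMC on Hilbert Spaces

We identify $u$ with its Karhunen–Loève coefficients divided by their prior standard deviations. The prior becomes the standard Gaussian product measure $\gamma$ on $\mathbb R^{\mathbb N}$, or on $\mathbb R^N$ after discretization. Its Cameron–Martin space is $(\ell^2,\langle\cdot,\cdot\rangle,|\cdot|)$, and $\mathcal C^{1/2}D\Phi$ becomes $\nabla\Phi$. We write $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms, and $\simeq$ for equivalence of measures.

**Assumption 2.1.** We have $0\le\Phi(u)<\infty$ and $\nabla\Phi(u)\in\ell^2$, $\gamma$-a.s.

This follows from the hypotheses on the forward map in [1, Section 3], and we assume it throughout. We set $\nabla\Phi=0$ on the exceptional set.

A *metric* will mean a measurable family of bounded, self-adjoint, positive-definite operators $K(u)$ on $\ell^2$. The corresponding preconditioner on $\mathbb X$ is the trace-class operator $\mathcal C^{1/2}K(u)\mathcal C^{1/2}$. The remaining hypotheses of [1] say that, almost surely:

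- **(H1)** $K(u)$ has a bounded inverse;
- **(H2)** $K(u)-I$ is Hilbert–Schmidt;
- **(H3)** $(I-K(u))u\in\ell^2$.

For block-diagonal metrics, (H3) is read block by block. It ensures that the drift
$$g(u)=(I-K(u))u-K(u)\nabla\Phi(u)$$
belongs to $\ell^2$.

For a step-size $0<h\le4$, set $\rho=(4-h)/(4+h)$ and $s=\sqrt{1-\rho^2}$. Then $s\ge\sqrt h/2$ and $\theta:=\arccos\rho\le\sqrt h$. The ∞-mMALA proposal is
$$u'=\rho u+s\big(v+\tfrac{\sqrt h}{2}g(u)\big),\qquad v\sim\mathcal N(0,K(u)). \tag{1}$$
Let $\nu$ be the law of $(u,u')$ when $u\sim\mu$, and $\nu^\top$ the law of $(u',u)$. The algorithm is *well-defined* if $\nu\simeq\nu^\top$, and it then accepts with probability $1\wedge d\nu^\top/d\nu$. If $\nu\perp\nu^\top$, almost every proposal is rejected [15].

For ∞-mHMC, define the rotation and the kick
$$R_t(u,v)=(u\cos t+v\sin t,\,-u\sin t+v\cos t),\qquad \Xi(u,v)=\big(u,\,v+\tfrac\varepsilon2g(u)\big).$$
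The algorithm draws $v\sim\mathcal N(0,K(u))$, applies $\Xi\circ R_\varepsilon\circ\Xi$ a total of $m$ times, and proposes the final position. Following these steps by the flip $v\mapsto-v$ gives an involution $\iota$. Put $S=\mu(du)\mathcal N(0,K(u))(dv)$. The algorithm is *well-defined* if $S\circ\iota\simeq S$. Accepting with probability $1\wedge d(S\circ\iota)/dS$ then gives a $\mu$-reversible chain [7, Theorem 2.1].

We use two classical dichotomies [16].

- *Feldman–Hájek.* Two Gaussian measures are equivalent or singular. If $K,K'$ are bounded with bounded inverses, then $\mathcal N(0,K)\simeq\mathcal N(0,K')$ exactly when $K-K'$ is Hilbert–Schmidt.
- *Kakutani.* Two product measures with equivalent factors are equivalent if the squared Hellinger distances between the factors are summable, and singular otherwise. In the first case the density is the product of the factor densities.

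We also use the following observation. In the coordinates $(u,v)$, exchanging $u$ with $\rho u+sv$ is the map $R_\theta$ followed by the flip.

## 3. Algorithms with Angular Metrics

### 3.1. A Non-Gaussian Reference Measure

Partition the coordinates into finite blocks, $u=(u_1,u_2,\dots)$ with $u_j\in\mathbb R^{n_j}$. On block $j$, choose finitely many *antisymmetric* matrices $A_{ji}$ and set
$$F_j(u_j)=\sum_iA_{ji}u_j\otimes A_{ji}u_j,\qquad K(u)=\bigoplus_j\big(I+F_j(u_j)\big)^{-1}. \tag{2}$$
We call (2) an *angular metric*. The operator $\bigoplus_jF_j$ takes the place of the Fisher information in [1]. Its prior average is
$$M=\bigoplus_jM_j,\qquad M_j=\mathbb E_\gamma F_j=\sum_iA_{ji}^\top A_{ji}.$$
Antisymmetry gives $K(u)u=u$. Hence (H3) holds and $g=-K\nabla\Phi$. Define
$$L_j=\log\det(I+F_j)-\mathbb E_\gamma\log\det(I+F_j),\qquad \pi_j\propto e^{-L_j/2}\gamma_j,\qquad\pi=\bigotimes_j\pi_j,$$
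where $\gamma_j$ is the prior on block $j$.

**Lemma 3.1.** *The measure $\bar S=\pi(du)\mathcal N(0,K(u))(dv)$ is invariant under all rotations $R_t$ and under the flip. Consequently the law $\bar\nu$ of $(u,\rho u+sv)$ under $\bar S$ is symmetric.*

*Proof.* The measure $\bar S$ is a product over blocks. Its $j$-th factor has Lebesgue density proportional to
$$\exp\Big\{-\tfrac12\Big(|u_j|^2+|v_j|^2+\sum_i\langle A_{ji}u_j,v_j\rangle^2\Big)\Big\}.$$
This is even in $v_j$. Rotations preserve Lebesgue measure, the quantity $|u_j|^2+|v_j|^2$, and every antisymmetric bilinear form in $(u_j,v_j)$. ∎

We will use $\bar S$ where [1] uses $\gamma\otimes\gamma$. These two measures may be singular. All that is needed is that their position marginals be equivalent, and this depends only on the fluctuations of the determinant.

**Lemma 3.2.** *If $\|M_j\|\le1/8$, then*
$$\mathbb E_\gamma L_j^2\le64\|M_j\|_{\rm HS}^2,\qquad \mathbb E_\gamma e^{tL_j}\le\exp\big(32t^2\|M_j\|_{\rm HS}^2\big)\quad\text{for }|t|\le1 .$$

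*Proof.* Drop the index $j$. Let $X_u$ be the matrix with columns $A_iu$, so that $F(u)=X_uX_u^\top$ and $\|X_w\|_{\rm HS}^2=\langle w,Mw\rangle$. With $K=K(u)$, differentiation gives
$$\langle w,\nabla^2L(u)w\rangle=2\operatorname{tr}(KX_wX_w^\top)-\big\|K^{1/2}(X_wX_u^\top+X_uX_w^\top)K^{1/2}\big\|_{\rm HS}^2 .$$
Since $\|K\|\le1$ and $\|K^{1/2}X_u\|\le1$, we obtain $-4M\le\nabla^2L\le2M$. Therefore $\operatorname{tr}[(4M-\nabla^2L)(4M+\nabla^2L)]\ge0$, which says that $\|\nabla^2L\|_{\rm HS}\le4\|M\|_{\rm HS}$.

For $|t|\le1$, the negative log-density of $\gamma^t\propto e^{tL}\gamma$ has Hessian at least $I/2$. So $\gamma^t$ satisfies the Poincaré inequality $\operatorname{Var}\varphi\le2\,\mathbb E|\nabla\varphi|^2$ [17]. The function $L$ is even, so $\nabla L$ has mean zero under $\gamma^t$. Applying the inequality to $L$ and then to its partial derivatives gives
$$\operatorname{Var}_{\gamma^t}L\le2\,\mathbb E_{\gamma^t}|\nabla L|^2\le4\,\mathbb E_{\gamma^t}\|\nabla^2L\|_{\rm HS}^2\le64\|M\|_{\rm HS}^2 .$$
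The case $t=0$ is the first claim. The left side is also the second derivative of $\log\mathbb E_\gamma e^{tL}$, which vanishes at $t=0$ together with its first derivative. Integrating twice gives the second claim. ∎

### 3.2. Well-Posedness of ∞-mMALA and ∞-mHMC

Write $G(u)=\langle\nabla\Phi(u),K(u)\nabla\Phi(u)\rangle$. Given $u$, the series $\langle\nabla\Phi(u),v\rangle$, summed over blocks, converges almost surely to a centred Gaussian variable of variance $G(u)\le|\nabla\Phi(u)|^2$.

**Theorem 3.3.** *Let $K$ be an angular metric with $\|M\|_{\rm HS}<\infty$. Then $L=\sum_jL_j$ converges $\gamma$-a.s. Put $\Psi=\Phi-L/2$.*

*(i) For every $0<h\le4$, ∞-mMALA is well-defined. Its acceptance probability is $1\wedge\kappa(u',u)/\kappa(u,u')$, where*
$$\kappa(u,u')=\exp\Big\{-\Psi(u)-\tfrac h8G(u)-\tfrac{\sqrt h}2\Big\langle\nabla\Phi(u),\frac{u'-\rho u}{s}\Big\rangle\Big\}.$$

*(ii) For every $\varepsilon>0$ and $m\ge1$, ∞-mHMC is well-defined. If $(u^i,v^i)$ are the leapfrog iterates, its acceptance probability is $1\wedge e^{-\Delta H}$, where*
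$$\begin{aligned}\Delta H={}&\Psi(u^m)-\Psi(u^0)-\tfrac{\varepsilon^2}8\big(G(u^m)-G(u^0)\big)\\&-\tfrac\varepsilon2\sum_{i=0}^{m-1}\big(\langle\nabla\Phi(u^i),v^i\rangle+\langle\nabla\Phi(u^{i+1}),v^{i+1}\rangle\big).\end{aligned}$$

*Proof.* Lemma 3.2 applies to all but finitely many blocks. The $L_j$ are thus independent and centred with summable variances, so their sum converges almost surely and in $L^2$. For the same blocks, Jensen's inequality and the lemma bound the Hellinger affinity of $\pi_j$ and $\gamma_j$:
$$\frac{\mathbb E_\gamma e^{-L_j/4}}{(\mathbb E_\gamma e^{-L_j/2})^{1/2}}\ge\exp\big(-4\|M_j\|_{\rm HS}^2\big).$$
By Kakutani's theorem, $\pi\simeq\gamma$ with density proportional to $e^{-L/2}$. Hence $d\mu/d\pi\propto e^{-\Psi}$.

Next, $K^{1/2}\nabla\Phi\in\ell^2$, so the Cameron–Martin formula gives
$$\frac{d\mathcal N(-tK\nabla\Phi,K)}{d\mathcal N(0,K)}(v)=\exp\big\{-t\langle\nabla\Phi,v\rangle-\tfrac{t^2}2G\big\}. \tag{3}$$

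(i) Taking $t=\sqrt h/2$ in (3) shows that $d\nu/d\bar\nu\propto\kappa$. This density is almost surely positive and finite, and $\bar\nu$ is symmetric.

(ii) Taking $t=-\varepsilon/2$ in (3) shows that $\bar S\circ\Xi\simeq\bar S$. Write $(u,v^+)=\Xi(u,v)$. The logarithm of the density at $(u,v)$ is
$$\tfrac\varepsilon2\langle\nabla\Phi,v\rangle-\tfrac{\varepsilon^2}8G=\tfrac\varepsilon2\langle\nabla\Phi,v^+\rangle+\tfrac{\varepsilon^2}8G .$$
Use the left expression for the first kick of each leapfrog step and the right expression for the second. Rotations and the flip preserve $\bar S$, and $dS/d\bar S\propto e^{-\Psi}$. The chain rule for densities now gives $d(S\circ\iota)/dS=e^{-\Delta H}$. ∎

In finite dimensions these are exactly the acceptance probabilities of [1]. The quadratic forms $\langle v,(K^{-1}-I)v\rangle$ appearing there cancel between the two ends of the move, and the divergent mean of the log-determinant cancels too.

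**Algorithm 3.4** (one step of ∞-mMALA with an angular metric).

1. From $u$, draw $v_j\sim\mathcal N(0,(I+F_j(u_j))^{-1})$ independently over blocks, and form $u'=\rho u+s\{v-\frac{\sqrt h}2K(u)\nabla\Phi(u)\}$.
2. Move to $u'$ with probability $1\wedge\kappa(u',u)/\kappa(u,u')$. Otherwise keep $u$.

### 3.3. Mutually Singular Noise Laws

If $M$ is trace class, then so is $\bigoplus_jF_j$ almost surely, and the theory of [1] applies. The new range consists of averages that are Hilbert–Schmidt but not trace class.

**Theorem 3.5.** *Let $1/8\ge\beta_1\ge\beta_2\ge\dots>0$ satisfy $\sum\beta_k^2<\infty=\sum\beta_k$. There is an angular metric with $M\le\operatorname{diag}(\beta_k)$, for which both algorithms are therefore well-defined, with the following properties.*

*(i) Conditions (H1) and (H3) hold, but $K(u)-I$ is almost surely not compact.*

*(ii) For every $0<h\le4$ and $\nu$-almost every $(u,u')$, we have $\mathcal N(0,K(u))\perp\mathcal N(0,K(u'))$.*

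*(iii) Any fixed Gaussian measure is singular to $\mathcal N(0,K(u))$ for almost every $u$.*

*Proof.* On the coordinate pair $(2k-1,2k)$, take $\sqrt{\beta_{2k}}$ times the rotation by a right angle. Group consecutive pairs into blocks, closing a block as soon as the sum of its numbers $2\beta_{2k}$ reaches $1$. This is always possible, since $\sum\beta_{2k}=\infty$. Let $A_j$ be the resulting antisymmetric matrix on block $j$, and use it as the only matrix in (2). Then $M\le\operatorname{diag}(\beta_k)$ and $\operatorname{tr}M_j\to1$. With $a_j=A_ju_j$, the blocks of the metric are
$$K_j(u)=I-\frac{a_j\otimes a_j}{1+|a_j|^2}.$$

(i) Under $\gamma$, the variable $|a_j|^2$ has mean $\operatorname{tr}M_j$ and variance $2\|M_j\|_{\rm HS}^2$. The variances are summable, so $|a_j|\to1$ almost surely. Thus each block has one eigenvalue different from $1$, and these eigenvalues tend to $1/2$.

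(ii) Since $\nu\simeq\bar\nu$ and $\pi\simeq\gamma$, we may take $u\sim\gamma$ and $u'=\rho u+sv$. The law of $u'$ is equivalent to $\gamma$, so $a_j'=A_ju_j'$ also satisfies $|a_j'|\to1$. Moreover,
$$\langle a_j,a_j'\rangle=\rho|a_j|^2+s\langle M_ju_j,v_j\rangle,\qquad\mathbb E\langle M_ju_j,v_j\rangle^2\le\|M_j\|_{\rm HS}^2 .$$
Hence $\langle a_j,a_j'\rangle\to\rho$, and $\|K_j(u)-K_j(u')\|_{\rm HS}^2\to(1-\rho^2)/2>0$. The Feldman–Hájek theorem gives singularity.

(iii) For independent $u,u'\sim\gamma$ we have $\mathbb E\langle a_j,a_j'\rangle^2=\|M_j\|_{\rm HS}^2$, so the same argument gives almost sure singularity. No single equivalence class can therefore have positive probability. ∎

One may take $\beta_k=1/(8k)$. The blocks are rank-one updates of the identity, so the linear algebra on $N$ coordinates costs $O(N)$ per step.

### 3.4. Mesh-Independent Mixing

Well-posedness alone gives no bound on convergence. The next result supplies one, and its conditions on $M$ hold for the metrics of Theorem 3.5. The *lazy* chain holds its position with probability $1/2$ and otherwise performs Algorithm 3.4.

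**Theorem 3.6.** *Let $K$ be an angular metric on finitely or infinitely many coordinates. Suppose that*
$$\|M\|\le\tfrac18,\qquad\|M\|_{\rm HS}\le\Lambda,\qquad\mathbb E_\gamma\big(\Phi+|\nabla\Phi|\big)\le\Lambda .$$
*Fix $0<h\le4$, $W\ge1$ and $0<\delta<1$. There is a number $k_0$, depending only on $(\Lambda,h,W,\delta)$, such that lazy ∞-mMALA started from any law bounded by $W\mu$ is within $\delta$ of $\mu$ in total variation after $k\ge k_0$ steps.*

*Proof.* See Appendix A. ∎

### 3.5. A Prior with Unknown Amplitude

We briefly leave Gaussian priors to show what a change of equivalence class can achieve. Let the prior be the law of $u=\sigma z$, where $z\sim\gamma$ and $\sigma$ is independent of $z$ with a positive density $p$ on $(0,\infty)$. Let $\Phi$ be finite and non-negative. The amplitude $\sigma=\sigma(u)$ is determined by $u$, as the limiting root mean square of its coordinates.

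Suppose the law of $v$ given $u$ is equivalent to the conditional prior $\mathcal N(0,\sigma(u)^2I)$. Then $\rho u+sv$, with any drift in $\ell^2$ added, has the same amplitude as $u$, and the chain is reducible. This difficulty is familiar for Gibbs samplers and is usually treated by non-centring [18]. The idea of Lemma 3.1 removes it with a single Gaussian proposal.

**Proposition 3.7.** *Draw $\zeta\sim\gamma$ and $\xi\sim\mathcal N(0,1)$ independently, and propose $u'=\rho u+sv$ with $v=(\zeta+\xi u)/\sigma(u)$. Then*
$$\sigma(u')^2=(\rho\sigma(u)+s\xi)^2+s^2/\sigma(u)^2 .$$
*The Metropolis–Hastings algorithm is well-defined, with acceptance probability $1\wedge w(u')/w(u)$, where $w=e^{-\Phi}\,p(\sigma)\exp\{(\sigma^2+\sigma^{-2})/2\}$.*

*Proof.* Given $(\sigma,\xi)$, the coordinate pairs of $(u,v)$ are independent centred Gaussian vectors with covariance
$$\Gamma=\begin{pmatrix}\sigma^2&\sigma\xi\\ \sigma\xi&\xi^2+\sigma^{-2}\end{pmatrix}.$$
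The formula for $\sigma(u')$ follows from the law of large numbers.

Now give $\sigma$ the reference density proportional to $\exp\{-(\sigma^2+\sigma^{-2})/2\}$. The matrix $\Gamma$ ranges over all positive matrices of determinant one. These are also parametrized by $x=(\Gamma_{11}-\Gamma_{22})/2$ and $y=\Gamma_{12}$, with $\tau:=\frac12\operatorname{tr}\Gamma=\sqrt{1+x^2+y^2}$. The Jacobian of $(\sigma,\xi)\mapsto(x,y)$ is $2\tau$, so $(x,y)$ has a radial density, proportional to $e^{-\tau}/\tau$.

The map $R_t$ rotates $(x,y)$ and the flip reflects it. Both therefore preserve the law of $(u,v)$. So the proposal is reversible for the reference prior, and $w$ is proportional to the posterior density with respect to that prior. ∎

## 4. Limits on the Choice of Metric

We return to the prior $\gamma$ and allow general metrics.

### 4.1. A Necessary Averaged Condition

Let $\mathcal T$ be the set of symmetric matrices $T$ with finitely many non-zero entries and $\|T\|_{\rm HS}\le1$. Define
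$$D_T(u)=\operatorname{tr}\big[T(I-K(u))\big],\qquad Z_T(u)=\langle u,Tu\rangle-\operatorname{tr}T .$$
Condition (H2) is equivalent to $\int_B\sup_{T\in\mathcal T}D_T^2\,d\mu<\infty$ for sets $B$ of probability arbitrarily close to one. The necessary condition has the supremum outside the integral.

**Theorem 4.1.** *Let $K$ be any metric and $g$ any measurable map into $\ell^2$. Consider the proposal (1), or the ∞-mHMC proposal with $\sin(m\varepsilon)\ne0$. Suppose some accept/reject rule leaves $\mu$ invariant, and let $a(u)$ be its probability of accepting from $u$. Then for every $\eta>0$ there is a set $B$ with $\mu(\{a>0\}\setminus B)\le\eta$, on which $\|K\|$ is bounded, such that*
$$\sup_{T\in\mathcal T}\int_BD_T^2\,d\mu<\infty .$$
*In particular, $\int_B(I-K(u))\,\mu(du)$ is Hilbert–Schmidt.*

*Proof.* Both proposals have the form $u'=\rho u+s(v+b)$ with $\rho^2+s^2=1$, $s\neq0$ and $b=b(u,v)\in\ell^2$. For ∞-mHMC, take $(\rho,s)=(\cos m\varepsilon,\sin m\varepsilon)$. Expanding the quadratic form gives
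$$Z_T(u')-Z_T(u)=-s^2D_T(u)+sY_T, \tag{4}$$
where
$$\begin{aligned}Y_T={}&-sZ_T(u)+2\rho\langle Tu,v\rangle+s\big(\langle v,Tv\rangle-\operatorname{tr}[TK(u)]\big)\\&+2\langle b,T(\rho u+sv)\rangle+s\langle b,Tb\rangle .\end{aligned}$$
For $T\in\mathcal T$ we have $\mathbb E_\gamma Z_T^2\le2$ and $\mathbb E_\gamma|Tu|^2\le1$. Conditionally on $u$,
$$\mathbb E\langle Tu,v\rangle^2\le\|K\|\,|Tu|^2,\qquad\operatorname{Var}\langle v,Tv\rangle\le2\|K\|^2,\qquad\mathbb E|Tv|^2\le\|K\|. \tag{5}$$
Let $u\sim\mu$. Since $\mu\ll\gamma$, and $\|K(u)\|$ and $|b|$ are finite, $Z_T(u)$ and $Y_T$ are bounded in probability, uniformly in $T$. Invariance gives $\mathbb P(\text{accept},\,u'\in\cdot)\le\mu$. So $Z_T(u')$ is also uniformly bounded in probability on the acceptance event, and by (4) the same holds for $D_T(u)$.

Choose $k$ so that $B_0=\{a\ge1/k,\ \|K\|\le k\}$ satisfies $\mu(\{a>0\}\setminus B_0)\le\eta/2$. Let $\mu_1$ be the restriction of $\mu$ to $B_0$. We have shown that
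$$\omega(t):=\sup_{T\in\mathcal T}\mu_1(|D_T|>t)\longrightarrow0\qquad(t\to\infty).$$

The rest is the Nikishin–Maurey argument. Let $\varphi=\sum_ic_iD_{T_i}^2$ be a finite convex combination with $T_i\in\mathcal T$. Put $T=\sum_i\epsilon_i\sqrt{c_i}\,T_i$, with independent random signs $\epsilon_i$. Then
$$\mathbb E_\epsilon\|T\|_{\rm HS}^2\le1,\qquad\mathbb E_\epsilon D_T^2=\varphi,\qquad\mathbb E_\epsilon D_T^4\le3\varphi^2 .$$
The Paley–Zygmund inequality gives $\mathbb P_\epsilon(D_T^2\ge\varphi/2)\ge1/12$. Splitting according to whether $\|T\|_{\rm HS}>t$, we get
$$\mu_1(\varphi>2t^4)\le12\,\mathbb E_\epsilon\,\mu_1(|D_T|>t^2)\le12\big(t^{-2}+\omega(t)\big).$$
Fix $t$ so that the right side is at most $\eta/4$.

The functions $0\le w\le1$ with $\int(1-w)\,d\mu_1\le\eta/4$ form a convex, weakly compact subset of $L^2(\mu_1)$. Each $\varphi$ is bounded on $B_0$, and the member $w=\mathbf 1\{\varphi\le2t^4\}$ satisfies $\int w\varphi\,d\mu_1\le2t^4$. The integral is bilinear in $(w,\varphi)$, so the minimax theorem provides one $w$ satisfying this bound for every $\varphi$. The set $B=B_0\cap\{w\ge1/2\}$ has the required properties. The last assertion follows from the Cauchy–Schwarz inequality and duality for the Hilbert–Schmidt norm. ∎

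For a constant metric, Theorem 4.1 says that non-zero acceptance forces (H2). With a drift in $\ell^2$, the phenomenon of Section 3 is therefore possible only through position dependence.

### 4.2. The Optimal Step-Size

A Fisher metric satisfies $K\le I$, and its small eigenvalues mark the strongly informed directions. We now ask how many such directions a metric can have.

On a block of even dimension, let $J$ be the direct sum of planar rotations by a right angle. Define the *phase metric* by
$$e_j=Ju_j/|u_j|,\qquad K_j(u)=(I+e_j\otimes e_j)^{-1}=I-\tfrac12e_j\otimes e_j . \tag{6}$$
It has exactly one eigenvalue $1/2$ in each block, and it satisfies $K(u)u=u$.

**Theorem 4.2.** *Let $\bar a$ be the stationary acceptance probability of ∞-mMALA on $\mathbb R^N$, with $0<h\le4$.*

*(i) Suppose $d\mu/d\gamma\le\Lambda$ and $\mathbb E_\mu|g|^2\le\Lambda$. Suppose also that, almost surely, $K(u)\le I$ and $K(u)$ has at least $r\ge1$ eigenvalues in $(0,1/2]$. Then*
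$$\bar a\le\frac{128\,\Lambda}{r}\sqrt{N/h}.$$

*(ii) Let $\Phi=0$ and $1\le r\le N/4$. There is a metric satisfying the hypotheses of (i), with $\Lambda=1$ and $g=0$, for which*
$$\bar a\ge1-r\sqrt{h/N}.$$

*Proof.* (i) Use (4) with $T=I/\sqrt N$, so that $D_T\ge r/(2\sqrt N)$. Here $|b|\le|g|$, and necessarily $\Lambda\ge1$. Bounding the five terms of $Y_T$ by means of (5) gives
$$\mathbb E|Y_T|\le\sqrt{2\Lambda}+2\sqrt\Lambda+\sqrt2+2\Lambda+\Lambda\le8\Lambda .$$
Put $t=sr/(4\sqrt N)$ and $\Delta=Z_T(u')-Z_T(u)$. Then $\Delta\le s(Y_T-2t)$. By reversibility, $\Delta$ is symmetrically distributed on the acceptance event. Therefore
$$\begin{aligned}\bar a&\le\mathbb P(Y_T>t)+\mathbb P(\text{accept},\,\Delta\le-st)\\&=\mathbb P(Y_T>t)+\mathbb P(\text{accept},\,\Delta\ge st)\le2\,\mathbb P(Y_T>t)\le16\Lambda/t .\end{aligned}$$
The claim follows from $s\ge\sqrt h/2$.

(ii) Use (6) on $r$ blocks of size $n=2\lfloor N/(2r)\rfloor$, and the identity on the remaining coordinates. Then $n\ge4$ and $n-2\ge N/(3r)$. The Lebesgue density of $(u,v)$ is
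$$p(u,v)\propto\exp\Big\{-\tfrac12\Big(|u|^2+|v|^2+\sum_j\frac{\langle Ju_j,v_j\rangle^2}{|u_j|^2}\Big)\Big\},$$
and $1-\bar a=\frac12\int|p-p\circ R_\theta|$. Along almost every rotation orbit $p$ is smooth, and $\frac d{dt}(p\circ R_t)=(pV)\circ R_t$, where
$$V=\sum_j\frac{\langle e_j,v_j\rangle^2\,\langle u_j,v_j\rangle}{|u_j|^2}.$$
Given $u$, the variables $\langle e_j,v_j\rangle$ and $\langle u_j,v_j\rangle/|u_j|$ are independent centred Gaussians, of variances $1/2$ and $1$. Since $\mathbb E|u_j|^{-2}=1/(n-2)$, we obtain
$$\mathbb EV^2=\frac{3r}{4(n-2)}\le\frac{9r^2}{4N}.$$
Integrating over $0\le t\le\theta$ gives $1-\bar a\le\frac\theta2\,\mathbb E|V|\le r\sqrt{h/N}$. ∎

Within this class, the largest step-size compatible with a fixed acceptance rate is thus of order $\min(1,N/r^2)$.

### 4.3. Classification of Block Metrics

The averaged condition restricts the size of $I-K$. We now show that, for block metrics with bounded information, the shape found in Section 3 is forced as well.

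A *curvature field* on $\mathbb R^n$ is a homogeneous quadratic map $Q$ from $\mathbb R^n$ to the symmetric matrices such that
$$Q(u)u=0,\qquad\langle v,Q(u)v\rangle=\langle u,Q(v)u\rangle .$$
These are the Jacobi operators of algebraic curvature tensors. Each $F_j$ in (2) is an example. For a measurable field $F$ of positive semi-definite matrices, define
$$\mathcal D(F)=\inf_Q\,\mathbb E_\gamma\big\|F-(Q-\mathbb E_\gamma Q)\big\|_{\rm HS}^2+\operatorname{Var}_\gamma\big(\operatorname{tr}F-\log\det(I+F)\big),$$
where the infimum runs over all curvature fields.

**Theorem 4.3.** *Let $K(u)=\bigoplus_j(I+F_j(u_j))^{-1}$, with finite blocks of arbitrary sizes. Suppose each $F_j$ is measurable and positive semi-definite, that $\operatorname{tr}F_j\le\Lambda$ for a common constant $\Lambda$, and that (H3) holds. Let $0<h<4$. Then ∞-mMALA is well-defined if and only if*
$$\sum_j\mathcal D(F_j)<\infty .$$
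*If the sum diverges, almost every proposal is rejected.*

*Proof.* See Appendix B. ∎

In particular, within this class, well-posedness for one $h\in(0,4)$ implies it for all. Moreover, every admissible information operator differs from a direct sum of centred curvature fields by an almost surely Hilbert–Schmidt operator.

**Corollary 4.4.** *Take infinitely many blocks of even sizes $n_j$, and let $0<h<4$.*

*(i) For the phase metric (6), ∞-mMALA is well-defined if and only if $\sum_j1/n_j<\infty$.*

*(ii) Suppose instead that block $j$ uses (6) when its first coordinate is positive, and the identity otherwise. Then almost every proposal is rejected, whatever the block sizes.*

*Proof.* (i) Here $F_j=e_j\otimes e_j$, so the variance term vanishes. Jensen's inequality gives $\mathcal D(F_j)\ge\|\mathbb E_\gamma F_j\|_{\rm HS}^2=1/n_j$. The choice $Q(u)=Ju\otimes Ju/n_j$ gives
$$\mathcal D(F_j)\le2\,\mathbb E_\gamma\big(1-|u_j|^2/n_j\big)^2+2/n_j=6/n_j .$$

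(ii) The variance term equals $(1-\log2)^2/4$ in every block. ∎

The metric in (ii) is pointwise at least as close to the identity as the one in (i). Thus well-posedness is not monotone in the size of $I-K$, and the averaged condition of Theorem 4.1 is not sufficient for general metrics.

## 5. Conclusion and Discussion

The Feldman–Hájek condition in [1] comes from taking $\gamma\otimes\gamma$ as the reference measure on phase space. The algorithms work equally well with any rotation-invariant reference measure that has the prescribed Gaussian velocity laws and a position marginal equivalent to the prior. Angular metrics supply such measures. Section 4 bounds this freedom for Cameron–Martin drifts, and describes it completely for block metrics with bounded information per block and $h<4$.

Our metrics are designed around the prior dynamics and are not derived from a forward map. With finitely many observations, the Fisher metric recommended in [1] is a finite-rank perturbation and already satisfies (H2). We claim no speed-up over it and have run no numerical comparison. Theorem 3.6 concerns warm starts and does not assert a spectral gap for the Metropolized chain.

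We leave two questions open. The first is whether the classification extends to metrics without block structure. The second concerns the Stochastic Newton step-size $h=4$, which Theorem 4.3 excludes. There the rotation is a quarter turn, and it also preserves $\langle Au,v\rangle^2$ for symmetric matrices $A$.

## References

[1] A. Beskos, M. Girolami, S. Lan, P. E. Farrell, A. M. Stuart, Geometric MCMC for infinite-dimensional inverse problems, *J. Comput. Phys.* 335 (2017). arXiv:1606.06351.

[2] S. L. Cotter, G. O. Roberts, A. M. Stuart, D. White, MCMC methods for functions: modifying old algorithms to make them faster, *Statist. Sci.* 28 (2013).

[3] A. Beskos, A stable manifold MCMC method for high dimensions, *Statist. Probab. Lett.* 90 (2014). arXiv:1403.7711.

[4] M. Girolami, B. Calderhead, Riemann manifold Langevin and Hamiltonian Monte Carlo methods, *J. R. Stat. Soc. B* 73 (2011).

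[5] D. Rudolf, B. Sprungk, On a generalization of the preconditioned Crank–Nicolson Metropolis algorithm, *Found. Comput. Math.* 18 (2018). arXiv:1504.03461.

[6] S. Lan, Adaptive dimension reduction to accelerate infinite-dimensional geometric Markov chain Monte Carlo, *J. Comput. Phys.* 392 (2019). arXiv:1807.05507.

[7] N. E. Glatt-Holtz, J. A. Krometis, C. F. Mondaini, On the accept-reject mechanism for Metropolis–Hastings algorithms, *Ann. Appl. Probab.* 33 (2023). arXiv:2011.04493.

[8] K. J. H. Law, Proposals which speed up function-space MCMC, *J. Comput. Appl. Math.* 262 (2014).

[9] T. Cui, K. J. H. Law, Y. M. Marzouk, Dimension-independent likelihood-informed MCMC, *J. Comput. Phys.* 304 (2016).

[10] A. Gelman, X.-L. Meng, A note on bivariate distributions that are conditionally normal, *Amer. Statist.* 45 (1991).

[11] R. G. McLenaghan, R. Milson, R. G. Smirnov, Killing tensors as irreducible representations of the general linear group, *C. R. Math. Acad. Sci. Paris* 339 (2004).

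[12] E. M. Nikishin, Resonance theorems and superlinear operators, *Russian Math. Surveys* 25 (1970).

[13] B. Maurey, Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$, *Astérisque* 11 (1974).

[14] E. Friedgut, G. Kalai, A. Naor, Boolean functions whose Fourier transform is concentrated on the first two levels, *Adv. Appl. Math.* 29 (2002).

[15] L. Tierney, A note on Metropolis–Hastings kernels for general state spaces, *Ann. Appl. Probab.* 8 (1998).

[16] V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, 1998.

[17] H. J. Brascamp, E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, *J. Funct. Anal.* 22 (1976).

[18] S. Agapiou, J. M. Bardsley, O. Papaspiliopoulos, A. M. Stuart, Analysis of the Gibbs sampler for hierarchical inverse problems, *SIAM/ASA J. Uncertain. Quantif.* 2 (2014).

[19] M. Hairer, A. M. Stuart, S. J. Vollmer, Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions, *Ann. Appl. Probab.* 24 (2014).

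[20] L. Lovász, M. Simonovits, Random walks in a convex body and an improved volume algorithm, *Random Structures Algorithms* 4 (1993).

[21] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

# Appendix: Proofs

## A. Proof of Theorem 3.6

*Step 1: a spectral gap for the drift-free proposal.* We pass from a coupling to a spectral bound, as in [19]. Work first in one block, with $X_u$ as in Lemma 3.2. The matrix $K(u)^{1/2}$ is the upper left block of
$$\phi\begin{pmatrix}0&X_u\\X_u^\top&0\end{pmatrix},\qquad\phi(x)=(1+x^2)^{-1/2}.$$
Since $\phi$ is $1$-Lipschitz, $\|\phi(B)-\phi(B')\|_{\rm HS}\le\|B-B'\|_{\rm HS}$ for symmetric matrices $B,B'$. This is seen by taking matrix entries between their two eigenbases. Consequently
$$\|K(u)^{1/2}-K(\tilde u)^{1/2}\|_{\rm HS}^2\le2\langle u-\tilde u,M(u-\tilde u)\rangle\le\tfrac14|u-\tilde u|^2 .$$
Drive two copies of $u'=\rho u+sK(u)^{1/2}\xi$ by the same standard Gaussian $\xi$. Then
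$$\mathbb E|u'-\tilde u'|^2\le\lambda^2|u-\tilde u|^2,\qquad\lambda=\sqrt{1-3s^2/4}<1 .$$
So the transition operator $\bar P_j$ contracts Lipschitz constants by $\lambda$. As $\pi_j$ has a finite second moment, $\|\bar P_j^k\varphi\|_{L^2(\pi_j)}=O(\lambda^k)$ for every centred Lipschitz $\varphi$.

By Lemma 3.1, $\bar P_j$ is self-adjoint. The spectral theorem and the density of Lipschitz functions show that its norm on centred functions is at most $\lambda$. This bound passes to finite tensor products, and by density to infinite ones. Hence, for every measurable set $E$,
$$\bar\nu(E\times E^c)\ge(1-\lambda)\,\pi(E)\,\pi(E^c). \tag{7}$$

*Step 2: uniform comparison of measures.* In this step constants depend only on $\Lambda$. Lemma 3.2, independence and Fatou's lemma give $\mathbb E_\gamma e^{\pm L}\le e^{32\Lambda^2}$. With Jensen's inequality, we get $Z':=\mathbb E_\gamma e^{-L/2}\in[1,C]$ and $Z\in[e^{-\Lambda},1]$. The Cauchy–Schwarz inequality then yields
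$$\mu(E)\le e^\Lambda\gamma(E)\le C\pi(E)^{1/2},\qquad\pi(E)\le C\gamma(E)^{1/2}. \tag{8}$$
By (8) and Markov's inequality, the tails of $\Phi$, $|L|$ and $|\nabla\Phi|$ under $\pi$ tend to zero at a rate depending only on $\Lambda$. Given $u$, the variable $\langle\nabla\Phi,v\rangle$ is a centred Gaussian of variance $G\le|\nabla\Phi|^2$. It follows that
$$\bar\nu(\kappa<\eta)\le\omega(\eta),$$
for a function $\omega$ that depends only on $\Lambda$ and tends to zero as $\eta\to0$.

*Step 3: conductance.* We have $d\nu/d\bar\nu=(Z'/Z)\kappa\ge\kappa$. By (7) and the symmetry of $\bar\nu$, the stationary probability of an accepted move from $E$ to $E^c$ is at least
$$\int_{E\times E^c}\min\{\kappa(u,u'),\kappa(u',u)\}\,d\bar\nu\ge\eta\big\{(1-\lambda)\pi(E)\pi(E^c)-2\omega(\eta)\big\}.$$
Put $\alpha=\delta/(2W)$. If $\alpha<\mu(E)\le1/2$, then (8) gives $\pi(E)\pi(E^c)\ge c\alpha^2$. Choosing $\eta$ small, we find that the stationary flow of the lazy chain out of every such set is at least some $c_0=c_0(\Lambda,h,\alpha)>0$.

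For a lazy chain with a non-atomic invariant law and this flow bound, [20, Corollary 1.5] bounds the total variation distance after $k$ steps, from any initial law at most $W\mu$, by
$$W\alpha+W(1-c_0^2/2)^k .$$
This is at most $\delta$ once $k\ge2c_0^{-2}\log(2W/\delta)$. ∎

## B. Proof of Theorem 4.3

We have $K\ge(1+\Lambda)^{-1}I$, $g\in\ell^2$ and $\mu\simeq\gamma$. By the Cameron–Martin theorem, $\nu$ is equivalent to the law of $(u,\rho u+sv)$ with $u\sim\gamma$ and $v\sim\mathcal N(0,K(u))$. This law is a product over blocks.

Fix a block and drop its index. From now on, expectations and $L^q$ norms $\|\cdot\|_q$ refer to $\gamma\otimes\gamma$ on that block. Write $R=R_\theta$ and note that $0<\theta<\pi/2$. The density of $(u,v)$ with respect to $\gamma\otimes\gamma$ is $p=e^{-f/2}$, where
$$f(u,v)=\langle v,F(u)v\rangle-\operatorname{tr}F(u)+\ell(u),\qquad\ell=\operatorname{tr}F-\log\det(I+F).$$
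The hypotheses give
$$-\Lambda\le f\le\langle v,Fv\rangle,\qquad\mathbb E_vf(u,v)^2=2\|F\|_{\rm HS}^2+\ell^2\le4\Lambda^2 . \tag{9}$$
Set $\delta=\|\sqrt p-\sqrt{p\circ R}\|_2$. Since $p$ is even in $v$, Kakutani's theorem shows that $\nu\simeq\nu^\top$ if $\sum_j\delta_j^2<\infty$, and $\nu\perp\nu^\top$ otherwise. It remains to prove
$$c\,\mathcal D(F)\le\delta^2\le C\,\mathcal D(F). \tag{10}$$
Here and below, $c$ and $C$ depend only on $(\Lambda,h)$, and in particular not on the block size $n$.

*Step 1: the upper bound.* Let $Q$ be a curvature field, $\bar Q=\mathbb EQ$ and $q(u,v)=\langle v,Q(u)v\rangle$. The function $q$ is invariant under the shears $v\mapsto v+tu$ and $u\mapsto u+tv$, and hence under rotations. Its symmetry gives $\operatorname{tr}Q(u)=\langle u,\bar Qu\rangle$. The function
$$f_1=q(u,v)-\langle u,\bar Qu\rangle-\langle v,\bar Qv\rangle+\operatorname{tr}\bar Q+\mathbb E\ell$$
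is therefore rotation-invariant and satisfies
$$\|f-f_1\|_2^2=2\,\mathbb E\|F-Q+\bar Q\|_{\rm HS}^2+\operatorname{Var}\ell .$$
Since $x\mapsto e^{-x/4}$ is Lipschitz on $[-\Lambda,\infty)$, we get $\delta\le C\|f-f\circ R\|_2\le2C\|f-f_1\|_2$. Taking the infimum over $Q$ proves the upper bound in (10).

*Step 2: almost invariant functions are close to invariant ones.* Let $\mathcal A$ be the closed subspace of $L^2(\gamma\otimes\gamma)$ consisting of functions that, for fixed $u$, are even polynomials in $v$ of degree at most two. Let $\mathcal I\subset\mathcal A$ consist of its $R$-invariant elements. We claim that $\mathcal I$ contains only polynomials, and that
$$\|e-e\circ R\|_2\ge c\|e\|_2\qquad\text{for all }e\in\mathcal A\text{ orthogonal to }\mathcal I. \tag{11}$$

The $d$-th Wiener chaos is the space of symmetric tensors in $(\mathbb R^2)^{\otimes d}\otimes(\mathbb R^n)^{\otimes d}$ [21]. Composition with $R$ acts on it as $O^{\otimes d}\otimes I$, where $O$ is a planar rotation with diagonal entries $\rho$. Label the standard basis of $(\mathbb R^2)^{\otimes d}$ by words in the letters $u,v$. The projection onto $\mathcal A$ acts as $\Pi_d\otimes I$, where $\Pi_d$ retains the words with exactly zero or two letters $v$. On the part of $\mathcal A$ in this chaos, the quadratic form $\|e-e\circ R\|_2^2$ is thus represented by the restriction of $B_d\otimes I$, where
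$$B_d=\Pi_d\big(2I-O^{\otimes d}-(O^\top)^{\otimes d}\big)\Pi_d\ge0 .$$
This operator commutes with permutations of the tensor factors. So the eigenvalues of the restriction are among those of $B_d$, which do not depend on $n$.

For $d\ge4$, the range of $\Pi_d$ has dimension at most $d^2$, and any two retained words share the letter $u$ in at least $d-4$ places. Hence $B_d\ge2-2d^2\rho^{d-4}$ on that range. This is at least $1$ for all large $d$. Each of the finitely many remaining matrices $B_d$ has its non-zero eigenvalues bounded away from zero. Both claims follow.

*Step 3: the invariant functions.* Let $f_0\in\mathcal I$, and view it as a polynomial in $u$ and $u'=\rho u+sv$. It has degree at most two in $u'$. Invariance and evenness make it symmetric in $(u,u')$, so its total degree is at most four.

Thus $t\mapsto f_0\circ R_t$ is a trigonometric polynomial of degree at most four with period $\theta$. Because $0<4\theta<2\pi$, it is constant. Taking $t=\pi/2$ and using evenness in $v$ gives $f_0(u,v)=f_0(v,u)$. Therefore
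$$f_0=q(u,v)+\langle u,Bu\rangle+\langle v,Bv\rangle+\text{const}, \tag{12}$$
where $B$ is a symmetric matrix, and $q(u,v)=\langle v,Q(u)v\rangle$ is symmetric in $(u,v)$ and homogeneous quadratic in each.

Rotation invariance of $q$ says that $v\cdot\nabla_uq=u\cdot\nabla_vq$. The two sides are homogeneous of different degrees in $v$, so both vanish. This gives $Q(u)u=0$, so $Q$ is a curvature field.

*Step 4: a fourth moment bound.* Let $f_0$ now be the orthogonal projection of $f$ onto $\mathcal I$, and put $e=f-f_0$. We show that
$$\|e\|_4^4\le C\|e\|_2^2 . \tag{13}$$
Let $P_t\varphi(u)=\mathbb E\,\varphi(tu+\sqrt{1-t^2}\,\xi)$ be the Mehler operator, acting on $u$ only. Nelson's hypercontractivity theorem [21] states that $\|P_t\varphi\|_4\le\|\varphi\|_2$ for $|t|\le1/\sqrt3$. It also implies $\|\varphi\|_4\le3\|\varphi\|_2$ for Gaussian polynomials of degree at most two.

The operator $U=3P_{1/2}-3P_0+P_{-1/2}$ fixes all polynomials of degree at most two in $u$. By (12) it fixes $f_0$, so $e=f-Uf+Ue$. Put $y(u)=(\mathbb E_ve^2)^{1/2}$. Minkowski's inequality and (9) give
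$$y\le16\Lambda+3P_{1/2}y+3P_0y+P_{-1/2}y .$$
Hence $\|(y-16\Lambda)_+\|_4\le7\|e\|_2$. Writing $y=\min(y,16\Lambda)+(y-16\Lambda)_+$, we obtain
$$\mathbb Ey^4\le8(16\Lambda)^2\|e\|_2^2+8\cdot7^4\|e\|_2^4 .$$
Finally, $\|e\|_2\le\|f\|_2\le2\Lambda$ and $\mathbb E_ve^4\le81y^4$. This proves (13).

*Step 5: comparison with the Hellinger distance.* Put $\Delta=f-f\circ R=e-e\circ R$, and let $t\ge1$. We bound $\mathbb E\Delta^2$ on three sets that cover the space.

- On $\{|\Delta|\le t,\ \min(f,f\circ R)\le t\}$, we have $\Delta^2\le C_t(\sqrt p-\sqrt{p\circ R})^2$. This set contributes at most $C_t\delta^2$.
- The set $\{|\Delta|>t\}$ contributes at most $t^{-2}\|\Delta\|_4^4\le Ct^{-2}\|e\|_2^2$, by (13).
- The set $\{f>t,\ f\circ R>t\}$ contributes at most $4\,\mathbb E[e^2\mathbf 1_{\{f>t\}}]$. By (9), $\mathbb P_v(f>t)\le\Lambda/t$. The Cauchy–Schwarz inequality in $v$ bounds this contribution by $36\sqrt{\Lambda/t}\,\|e\|_2^2$.

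By (11), $\mathbb E\Delta^2\ge c^2\|e\|_2^2$. Choosing $t$ large in terms of $(\Lambda,h)$ lets us absorb the last two contributions, and we conclude that $\|e\|_2\le C\delta$.

*Step 6: the remaining constant matrix.* With $Q$ and $B$ as in (12), put $\bar Q=\mathbb EQ$ and $B'=B+\bar Q$. Splitting $e$ into its conditional mean given $u$ and the remainder gives
$$2\,\mathbb E\|F-Q+\bar Q-B'\|_{\rm HS}^2+\operatorname{Var}\big(\ell-\langle u,B'u\rangle\big)\le\|e\|_2^2\le C\delta^2 . \tag{14}$$
Since $\operatorname{Var}\langle u,B'u\rangle=2\|B'\|_{\rm HS}^2$, it suffices to show that $\|B'\|_{\rm HS}\le C\delta$. By (14) and Jensen's inequality, $\|B'-\mathbb EF\|_{\rm HS}\le C\delta$, so we need only bound $\mathbb EF$.

Take a symmetric matrix $T$ with $\|T\|_{\rm HS}=1$, and put $z=Z_T(\rho u+sv)$. Then
$$\mathbb E[z\,p]=-s^2\operatorname{tr}\big[T\,\mathbb E(I-K)\big],\qquad\mathbb E[z\,(p\circ R)]=\mathbb E[Z_T(u)\,p]=0 .$$
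Since $\mathbb Ez^2=2$ and $p\le e^{\Lambda/2}$, the Cauchy–Schwarz inequality bounds the difference of these two expectations by $C\delta$. Thus $\|\mathbb E(I-K)\|_{\rm HS}\le C\delta$.

Finally, $0\le F\le(1+\Lambda)(I-K)$, and the Hilbert–Schmidt norm is monotone on positive semi-definite matrices. So $\|\mathbb EF\|_{\rm HS}\le C\delta$. Together with (14), this gives $\mathcal D(F)\le C\delta^2$ and completes the proof of (10). ∎
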